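# Optimal Acceleration of the Distributional Bellman Operator under the Cramér Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning evaluates a policy by iterating a Bellman operator on return distributions. This operator is a $\sqrt\gamma$-contraction in the Cramér metric, and Wang et al. (2026) realised it as an affine map in a family of regularised spectral Hilbert spaces. We determine how far linear extrapolation in these spaces can improve the resulting error bound $\gamma^{n/2}$. Suppose that the characteristic functions of the rewards decay at order $\beta$, and that the minimal polynomial of the transition matrix has degree $d$. Under explicit nondegeneracy conditions, and for almost every point-mass initialisation, the smallest error attainable with $n$ Bellman updates is

$$\gamma^{\frac{n^2}{2(d+1/\beta)}+O(n\log n)}.$$

The upper bound is constructive. The lower bound holds for each fixed instance, for the Cramér metric and all its regularisations, and for arbitrary extrapolation coefficients. Preconditioning replaces $d$ by $1$. For reward laws without a singular continuous part, we also characterise the processes in which convergence can be made faster than geometric.

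## 1 Introduction

Distributional reinforcement learning (DRL) seeks the whole law of the discounted return (Bellemare et al., 2017, 2023). Its basic guarantee is a contraction: $n$ Bellman updates multiply the Cramér distance to the true return laws by at most $\gamma^{n/2}$ (Rowland et al., 2018). Other metrics give other factors, but all the rates known to us for this problem are at best geometric.

Wang et al. (2026) argued that contraction describes only part of the operator. They emphasised that the update is linear on differences of cumulative distribution functions (CDFs), and transported it to Hilbert spaces with Fourier weight $(\omega^2+\epsilon)^{-1}$ as a basis for spectral analysis. Their convergence bound remains $\gamma^{n/2}$. Yet their structure allows more than iteration. One may form linear combinations of the iterates, as Richardson extrapolation, Anderson acceleration and GMRES do.

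This leads to our question: *what is the smallest Cramér error that any such method can reach with $n$ Bellman updates?*

The answer depends on the regularity of the rewards, as Table 1 shows. For example, with one state and uniformly distributed rewards, plain iteration from a typical point mass has error at least $c\gamma^n$. The optimal error is $\gamma^{n^2/4+O(n\log n)}$.

| Setting | Error after $n$ updates | Result |
|---|---|---|
| Worst initialisation in the whole Cramér domain | exactly $\gamma^{n/2}$ times the initial error | Proposition 2 |
| Reward atoms along a cycle, typical initialisation | at least $c^n$ | Theorem 16 |
| Rewards of smoothness $\beta$, typical initialisation | $\gamma^{n^2/(2(d+1/\beta))+O(n\log n)}$ | Theorem 14 |
| Rewards of smoothness $\beta$, with preconditioning | at most $C^n\gamma^{n^2/(2(1+1/\beta))}$ | Theorem 6 |

*Table 1: Overview of the results. The hypotheses are given with the statements.*

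The paper makes three contributions.

- We construct an extrapolation scheme whose error decays like $\exp(-cn^2)$ for smooth rewards. With horizon $H=(1-\gamma)^{-1}$ and fixed reward smoothness, its preconditioned form reaches relative error $\alpha$ in $O\big(H\log(2H)+\sqrt{H\log(1/\alpha)}\big)$ updates, whatever the number of states. The contraction bound gives $O(H\log(1/\alpha))$.
- We prove a matching lower bound, including the constant in front of $n^2$. This is the main result. The constant is not determined by the spectrum of the operator, which we also compute.
- We identify the obstruction to superlinear convergence: a cycle of transitions whose reward laws all have atoms.

Section 2 formulates the problem and Section 3 explains the method. Sections 4 and 5 give the upper and lower bounds. Sections 6 to 8 cover earlier work, limitations and conclusions. The longer proofs are in the appendix.

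## 2 Preliminaries and Problem Formulation

### 2.1 Bellman Dynamics in Fourier Coordinates

We fix a policy in a Markov decision process with $N<\infty$ states and discount $\gamma\in(0,1)$. Let $P$ be the induced transition matrix. Let $\nu_{xy}$, supported in $[-1,1]$, be the law of the reward given a transition from $x$ to $y$. Random rewards fit the setting of Wang et al. (2026) once the reward is recorded as a coordinate of the next state. We index returns by states, since one further update gives the state-action laws.

A *field* $f=(f_x)$ assigns a finite complex measure on $\mathbb R$ to each state. Writing $\gamma_\#$ for the pushforward under $u\mapsto\gamma u$, the Bellman operator is the linear map

$$(Tf)_x=\sum_y P_{xy}\,\nu_{xy}*\gamma_\#f_y .$$

The field $\eta^\pi$ of return laws satisfies $T\eta^\pi=\eta^\pi$ and is supported in $[-H,H]$. For $z\in\mathbb R^N$, we write $\delta_z$ for the field of point masses $(\delta_{z_x})$.

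Except in Proposition 2, all fields are supported in $J=[-L,L]$, where $L\ge H$ is large enough to contain the initialisation. The operator $T$ preserves this class.

Put $\widehat f(\omega)=\int e^{\mathrm i\omega u}f(\mathrm du)\in\mathbb C^N$, an entire function of $\omega$. Then

$$\widehat{Tf}(\omega)=M(\omega)\widehat f(\gamma\omega),\qquad M(\omega)_{xy}=P_{xy}\,\widehat\nu_{xy}(\omega). \tag{1}$$

We use $|\cdot|$ for the maximum norm and its induced matrix norm. Thus $M(0)=P$, and $|M(\omega)|\le1$ for real $\omega$.

### 2.2 The Cramér Metric and its Regularisations

For a field whose components have total mass zero, and for $\epsilon\ge0$, define

$$\|f\|_\epsilon^2=\max_x\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat f_x(\omega)|^2}{\omega^2+\epsilon}\,\mathrm d\omega .$$

By Plancherel's identity, $\|f\|:=\|f\|_0$ is the largest $L^2$ norm of the distribution functions of the $f_x$. It induces the supremum Cramér metric, and (1) gives $\|Tf\|\le\sqrt\gamma\,\|f\|$. For $\epsilon>0$ we obtain the regularised metrics of Wang et al. (2026), with $\|f\|_\epsilon\le\|f\|$.

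For a compactly supported Lipschitz function $\psi$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\int\psi\,\mathrm df_x\Big|\le\big(\|\psi'\|_{L^2}^2+\epsilon\|\psi\|_{L^2}^2\big)^{1/2}\|f\|_\epsilon . \tag{2}$$

### 2.3 Extrapolation Methods and their Optimal Error

Suppose a method starts from a probability field $\eta$, applies $T$ at most $n$ times, and otherwise forms linear combinations. Its output is $\sum_{k=0}^n c_kT^k\eta$, and unit mass requires $\sum_kc_k=1$.

**Definition 1 (Optimal error).** For $\epsilon\ge0$, let

$$E_n^\epsilon(\eta)=\inf\big\{\|p(T)(\eta-\eta^\pi)\|_\epsilon:\ p\text{ a real polynomial},\ \deg p\le n,\ p(1)=1\big\},$$

and write $E_n=E_n^0$.

The coefficients may be arbitrarily large and may depend on $\eta$, on the process and even on $\eta^\pi$. A lower bound on $E_n^\epsilon$ therefore covers momentum, anchoring, Anderson acceleration and GMRES under every tuning.

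### 2.4 Absence of Acceleration on the Full Cramér Domain

Wang et al. allow every initialisation at finite Cramér distance from $\delta_0$. Uniformly over that domain, their bound cannot be improved at all.

**Proposition 2 (Unrestricted initialisation).** For every process and every $n$,

$$\sup_\eta\frac{E_n(\eta)}{\|\eta-\eta^\pi\|}=\gamma^{n/2},$$

where $\eta\ne\eta^\pi$ ranges over the probability fields in the finite Cramér domain.

*Proof.* Plain iteration gives the upper bound. For the lower bound, start every state at a point $a>2H\gamma^{-n}$. The CDFs of all $T^k\eta$ with $k\le n$ vanish on $(H,\gamma^na-H)$, where those of $\eta^\pi$ equal one. Hence $E_n(\eta)^2\ge\gamma^na-2H$, while $\|\eta-\eta^\pi\|^2\le a+H$. Let $a\to\infty$. ∎

From now on we fix a bounded initialisation and let $n$ grow.

## 3 Methodological Framework

The analysis has three stages.

1. *Cancellation at low frequency.* If the transform of the error vanishes to order $k$ at the origin, a Bellman update contracts it by $\gamma^k$ in the norm with weight $|\omega|^{-k}$. Raising this order by one costs $d$ updates.

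2. *Smoothing at high frequency.* Those norms give little control of high frequencies. Each plain update lowers the order of the norm by $\beta$ and continues to contract. Going up to order $m$ and back thus costs about $n=(d+1/\beta)m$ updates, and gains about $\gamma^{mn/2}$.

3. *Reversal of both stages.* Given any polynomial with small error, we undo its first $t$ updates at a cost of about $\gamma^{-\beta t^2/2}$. The remaining polynomial must be small at the eigenvalues of $T$ and close to one at the point $1$. Interpolation limits how well it can do both.

## 4 Acceleration through Higher-Order Fourier Norms

### 4.1 A Scale of Singular Norms

**Assumption 3 (Reward smoothness).** There are $\beta>0$ and $K\ge1$ such that $|M(\omega)|\le K|\omega|^{-\beta}$ for real $\omega\ne0$.

Reward densities of bounded variation satisfy this with $\beta=1$.

For $s\ge0$, put

$$[f]_s=\sup_{\omega\in\mathbb R\setminus\{0\}}\frac{|\widehat f(\omega)|}{|\omega|^{s}}.$$

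Let $V_k$ be the space of fields on $J$ with $\widehat f(\omega)=O(\omega^k)$ at the origin. Differences of probability fields lie in $V_1$.

**Lemma 4 (Moving between orders).** The following hold for fields on $J$.

1. $[Tf]_s\le\gamma^s[f]_s$.
2. If $k\ge0$ and $f\in V_{k+1}$, then $[f]_{k+1}\le L[f]_k$.
3. If $f\in V_1$, then $[f]_1\le\sqrt{2L}\,\|f\|$ and $\|f\|\le\sqrt L\,[f]_0$.
4. Under Assumption 3, $[Tf]_{s-b}\le K\gamma^s[f]_s$ for $0\le b\le\min(\beta,s)$.

*Proof.* Items 1 and 4 follow from (1), because $\min(1,K|\omega|^{-\beta})\le K|\omega|^{-b}$.

Bernstein's inequality states that an entire function of exponential type at most $L$, bounded by $A$ on $\mathbb R$, has derivative bounded by $LA$ on $\mathbb R$ (Boas, 1954, Chapter 11). Apply it to $\widehat f_x(\omega)/\omega^k$, which vanishes at the origin. This gives item 2.

For item 3, the distribution function $F_x$ of $f_x$ is supported in $J$, so $|\widehat f_x(\omega)|\le|\omega|\,\|F_x\|_{L^1}\le|\omega|\sqrt{2L}\,\|f\|$. Also $|\widehat f(\omega)|\le[f]_0\min(1,L|\omega|)$ by item 2. Integrating gives $\|f\|^2\le(2L/\pi)[f]_0^2$. ∎

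### 4.2 Operators that Cancel Moments

Let $d$ be the degree of the minimal polynomial of $P$, and let $\lambda_1,\dots,\lambda_d$ be its roots, listed with multiplicity. For $k\ge1$, define

$$Q_k=\prod_{j=1}^d\frac{T-\gamma^k\lambda_j}{1-\gamma^k\lambda_j},\qquad \widetilde Q_k=(I-\gamma^kP)^{-1}(T-\gamma^kP),$$

where matrices act on the state index. The first operator is a real polynomial in $T$ with value one at $1$. The second is the error map of the *preconditioned update*

$$\eta\ \longmapsto\ \eta+(I-\gamma^kP)^{-1}(T\eta-\eta). \tag{3}$$

This uses one Bellman update and the resolvent of ordinary policy evaluation at discount $\gamma^k$.

**Lemma 5 (Raising the order).** Both $Q_k$ and $\widetilde Q_k$ map $V_k$ into $V_{k+1}$. For $f\in V_k$,

$$[Q_kf]_{k+1}\le L(2L\gamma^k)^d[f]_k,\qquad[\widetilde Q_kf]_{k+1}\le L(2L\gamma^k)[f]_k .$$

*Proof.* If $\widehat f(\omega)=v\omega^k+O(\omega^{k+1})$, then (1) shows that $T$ replaces $v$ by $\gamma^kPv$. Both operators therefore annihilate this coefficient. Since $|\lambda_j|\le1$ and $(1-\gamma^k)^{-1}\le L$, each factor of $Q_k$ increases $[\,\cdot\,]_k$ by a factor of at most $2L\gamma^k$. The same is true of $\widetilde Q_k$. Now apply item 2 of Lemma 4. ∎

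### 4.3 Superlinear Policy Evaluation

**Theorem 6 (Upper bound).** Suppose that Assumption 3 holds, and put

$$\theta=\frac1{d+1/\beta},\qquad C_0=2KL^2\gamma^{-3/2}.$$

For every $n$ there is a real polynomial $\mathsf p_n$ of degree at most $n$, with $\mathsf p_n(1)=1$, such that

$$\|\mathsf p_n(T)f\|\le C_0^{\,n}\,\gamma^{\theta n^2/2}\,\|f\|\qquad(f\in V_1). \tag{4}$$

With the preconditioned updates (3), at most $n$ Bellman updates achieve the same bound with $\theta=1/(1+1/\beta)$.

*Proof.* Let $m=\lfloor\theta n\rfloor$. If $m=0$, the factor in (4) is at least one, and we take $\mathsf p_n=1$. Otherwise let $t=\lceil m/\beta\rceil$ and

$$\mathsf p_n(T)=T^t\,Q_{m-1}\cdots Q_1 .$$

Its degree is $d(m-1)+t\le m/\theta\le n$.

Lemma 5 takes us from order $1$ to order $m$. We then use item 4 of Lemma 4 a total of $t$ times, with $b=m/t$, to descend to order $0$. These steps contribute $K^t\gamma^{m(t+1)/2}$. Using item 3 at both ends gives

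$$\|\mathsf p_n(T)f\|\le\sqrt2\,L^mK^t(2L)^{d(m-1)}\,\gamma^{dm(m-1)/2+m(t+1)/2}\,\|f\|.$$

Since $m,t\le n$ and $d(m-1)\le n-1$, the prefactor is at most $(2KL^2)^n$. The exponent of $\gamma$ is at least $m(m-1)/(2\theta)\ge\theta n^2/2-3n/2$. This proves (4). With $\widetilde Q_k$ in place of $Q_k$, the calculation holds with $1$ in place of $d$. ∎

In particular, the relative error is at most $\alpha$ once

$$n\ge\frac{2\log C_0}{\theta\log(1/\gamma)}+\sqrt{\frac{2\log(1/\alpha)}{\theta\log(1/\gamma)}} .$$

Taking $L=H$ gives the count stated in the introduction.

Plain iteration cannot match this. From $\delta_z$, its error in the mean is $(\gamma P)^n(z-v^\pi)$, where $v^\pi$ is the value function. Pairing with a stationary distribution shows that this is at least $c\gamma^n$ for almost every $z$. By item 3 of Lemma 4, so is the Cramér error.

**Remark 7 (Adaptivity and positivity).** The extrapolation rate can be attained without knowing $\beta$ or the eigenvalues of $P$. The residual $\|T\xi-\xi\|$ lies between $1-\sqrt\gamma$ and $1+\sqrt\gamma$ times $\|\xi-\eta^\pi\|$. Minimising it over the combinations in Definition 1 costs one more update and is optimal up to a constant factor. GMRES, which sums squared residuals over states, loses at most a further factor $\sqrt N$.

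The output may be a signed field. Projecting its distribution functions onto the closed convex set of CDFs in $L^2(J)$ gives a probability field and does not increase the Cramér error.

**Corollary 8 (Spectrum).** Under Assumption 3, the spectrum of $T$ on the completion $L^2(J)^N$ of $V_1$ is

$$\Sigma=\{0\}\cup\{\gamma^k\lambda_j:\ k\ge1,\ 1\le j\le d\}.$$

*Proof.* If $\mu\notin\Sigma$, the product form of $\mathsf p_n$ gives $|\mathsf p_n(\mu)|\ge c^n$. By (4) and the spectral mapping theorem, $\mu$ is not in the spectrum. Conversely, the Taylor coefficients of $\widehat f$ of orders $1,\dots,k$ define a continuous surjection onto $\mathbb C^{Nk}$. It intertwines $T$ with a block-triangular matrix whose diagonal blocks are $\gamma P,\dots,\gamma^kP$. Thus every $\gamma^k\lambda_j$ is in the spectrum, and so is their limit $0$. ∎

## 5 Exact Limits of Acceleration

In this section and the appendix, $c$ and $C$ denote positive constants. They may depend on the process, $z$, $L$ and $\epsilon$, but not on the polynomial or its degree.

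### 5.1 Assumptions and Examples

The first condition says that the exponent $\beta$ in Assumption 3 is exact. The second keeps the eigenvalues $\gamma^k\lambda_j$ apart for different $k$.

**Assumption 9 (Exact order).**

$$\liminf_{\Omega\to\infty}\ \Omega^{N\beta}\max_{\omega\in[\Omega,\Omega+1]}|\det M(\omega)|>0 .$$

**Assumption 10 (Non-resonance).** The matrix $P$ is invertible, and $\gamma^s\lambda\ne\lambda'$ for all eigenvalues $\lambda,\lambda'$ of $P$ and all integers $s\ge1$.

For an invertible $P$, Assumption 10 excludes only countably many discounts. For one state it always holds.

**Example 11.** If $P$ is invertible, Assumptions 3 and 9 hold in each of the following cases.

- Each $\nu_{xy}$ is uniform on an interval, with $\beta=1$.
- The reward is an arbitrary function $r(x,y)$ plus independent truncated Gaussian noise, with $\beta=1$.
- The reward is $r(x,y)$ plus independent rescaled $\mathrm{Beta}(a,b)$ noise, with $\beta=\min(a,b)$.

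Indeed, in each case $\omega^{N\beta}\det M(\omega)$ is a nonzero finite sum $\sum_ja_je^{\mathrm it_j\omega}$ plus $o(1)$ as $\omega\to+\infty$. In the first case there is no remainder, and the sum is nonzero because $\det M(0)=\det P$. In the other two, factor the noise out of the determinant and use the endpoint expansion of its Fourier integral (Erdélyi, 1956, Section 2.8).

Translating such a sum changes only the phases of the $a_j$. By equivalence of norms in finite dimension, its maxima over unit intervals are bounded away from zero.

### 5.2 Undoing the Updates

Let $\Delta=\delta_z-\eta^\pi$. For a polynomial $p(\zeta)=\sum_{k=0}^nc_k\zeta^k$, define its *tails*

$$p_k(\zeta)=\sum_{j=k}^nc_j\zeta^{j-k}.$$

The first estimate shows that a small error constrains every coefficient and every tail, however much the iterates cancel.

**Proposition 12 (High-frequency estimate).** Under Assumptions 3 and 9, the following holds for almost every $z$, every $\epsilon\ge0$ and all sufficiently large $n$. For every $p$ of degree at most $n$ and every $0\le k\le n$,

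$$|c_k|+\max_{|\zeta|\le1}\big|\widehat{p_k(T)\Delta}(\zeta)\big|\le n^{Cn}\gamma^{-\beta k^2/2}\,\|p(T)\Delta\|_\epsilon .$$

*Proof idea.* We invert (1) along a grid of real frequencies that avoids the small values of $\det M$. A sampling formula carries the bound to complex frequencies. At a complex zero of $\det M$, one linear functional vanishes on the whole range of $T$, and this functional isolates $c_k$. Appendix A.1 contains the proof.

The second estimate limits the cancellation that a polynomial of given degree can achieve near frequency zero.

**Proposition 13 (Low-frequency estimate).** Under Assumption 10, the following holds for almost every $z$. For every $m\ge2$ and every polynomial $q$ of degree less than $dm$,

$$|q(1)|\le m^{Cm}\gamma^{-dm^2/2}\max_{|\zeta|\le1}\big|\widehat{q(T)\Delta}(\zeta)\big| .$$

*Proof idea.* A change of coordinates decouples the moments. For almost every $z$, the error has a sufficiently large component at each eigenvalue $\gamma^s\lambda_j$. This bounds $q$ at these points, and Hermite interpolation bounds $q(1)$. Appendix A.2 contains the proof.

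### 5.3 The Optimal Rate

**Theorem 14 (Optimal acceleration).** Suppose that Assumptions 3, 9 and 10 hold. For Lebesgue-almost every $z\in\mathbb R^N$ and every $\epsilon\ge0$,

$$\log\frac1{E_n^\epsilon(\delta_z)}=\frac{\log(1/\gamma)}{2(d+1/\beta)}\,n^2+O(n\log n).$$

Consequently, the least number of updates that achieves error $\alpha$ is

$$(1+o(1))\sqrt{\frac{2(d+1/\beta)\log(1/\alpha)}{\log(1/\gamma)}}\qquad(\alpha\downarrow0).$$

*Proof.* Theorem 6 bounds $E_n^\epsilon\le E_n$ from above.

For the lower bound, let $p(1)=1$ and $\deg p\le n$, with $n$ large. Put $\theta=(d+1/\beta)^{-1}$, $m=\lfloor\theta n\rfloor$ and $t=n+1-dm$. Then $1\le t\le n$ and $\deg p_t<dm$. Apply Proposition 13 to $q=p_t$, and then apply Proposition 12. This gives

$$1=p(1)\le\sum_{k<t}|c_k|+|p_t(1)|\le n^{Cn}\,\gamma^{-(\beta t^2+dm^2)/2}\,\|p(T)\Delta\|_\epsilon .$$

Since $1-d\theta=\theta/\beta$, we have $t=\theta n/\beta+O(1)$. Hence

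$$\beta t^2+dm^2=\theta^2n^2(1/\beta+d)+O(n)=\theta n^2+O(n).$$

It follows that $E_n^\epsilon(\delta_z)\ge n^{-Cn}\gamma^{\theta n^2/2}$. ∎

**Remark 15 (Role of the hypotheses).**

(i) With one state, matrix coefficients are scalars. Theorem 14 and the Beta example therefore show that the preconditioned constant $1/(1+1/\beta)$ is optimal in the worst case, for every $\beta$ and $\gamma$.

(ii) Without Assumption 10, Proposition 12 and $\sum_kc_k=1$ still give $E_n^\epsilon\ge n^{-Cn}\gamma^{\beta n^2/2}$. Thus $\log(1/E_n^\epsilon)$ remains of exact order $n^2$.

(iii) Some initial values must be excluded. With one state, rewards uniform on $[-1,1]$ and $z=0$, all odd moments vanish. The operators $Q_k$ with odd $k$ can then be omitted. The proof of Theorem 6 gives error $\gamma^{n^2/3+O(n)}$ or less, whereas the typical exponent is $n^2/4$.

### 5.4 Atomic Cycles as the Obstruction

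Call a directed cycle of positive-probability transitions *atomic* if every reward law along it has an atom. Its *weight* $\rho\in(0,1]$ is the geometric mean, over its edges, of $P_{xy}\max_r\nu_{xy}(\{r\})$.

**Theorem 16 (Criterion for superlinear convergence).** Suppose that each reward law is the sum of an atomic and an absolutely continuous measure, and let $\epsilon\ge0$.

1. If there is no atomic cycle, then $E_n^\epsilon(\eta)^{1/n}\to0$ for every compactly supported probability field $\eta$.
2. If there is an atomic cycle of weight $\rho$, then for almost every $z$,
$$\liminf_{n\to\infty}E_n^\epsilon(\delta_z)^{1/n}\ge\sqrt{\gamma\rho^3}.$$

*Proof idea.* Without an atomic cycle, any $N$ consecutive updates damp high frequencies. With one, each iterate carries an atom that the other iterates almost miss. Appendix A.3 contains the proof.

This theorem does not use Assumptions 3, 9 or 10. Finitely many reward values always give the second case. If the transitions and rewards are deterministic, then $\rho=1$, and the factor $\sqrt\gamma$ is optimal from almost every point-mass initialisation.

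## 6 Related Work

**Convergence of distributional policy evaluation.** Bellemare et al. (2017) proved the Wasserstein factor $\gamma$, and Rowland et al. (2018) the Cramér factor $\sqrt\gamma$. Zhang et al. (2023) obtained geometric convergence in the Kolmogorov and total variation metrics under density assumptions. Debes and Tuytelaars (2026) study the best contraction factors of kernel metrics. Gerstenberg et al. (2024) analyse discretised iteration for general reward laws.

**Fourier metrics and moments.** The norms $[\,\cdot\,]_s$ come from kinetic theory (Gabetta et al., 1995). Farahmand (2019) used recursion (1) and weighted norms of characteristic functions for value iteration. Cai et al. (2026) treat a family of weighted $L^2$ spectral metrics, with contraction factors larger than $\gamma$. The triangular recursion for return moments goes back to Sobel (1982); see also Rowland et al. (2019).

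**Acceleration of expected-value iteration.** Geist and Scherrer (2018) applied Anderson acceleration to value iteration. Deflation (Lee et al., 2024) and operator splitting (Rakhsha et al., 2022) are the closest precedents for $Q_k$ and for update (3). Goyal and Grand-Clément (2023) and Lee and Ryu (2023) proved lower bounds under a span condition like ours. Their hard instances must grow with $n$, since $Q_1$ already evaluates the means of a fixed process exactly.

**Extrapolation and Krylov methods.** Cancelling successive geometric error terms is Richardson's idea, and factors of the form $\exp(-cn^2)$ are familiar from Romberg integration (Bauer et al., 1963). Superlinear convergence of Krylov methods for compact operators is also classical (Nevanlinna, 1993), and item 1 of Theorem 16 is an instance of that phenomenon. Moret (1997) bounds the GMRES residual by a product of singular values. When these decay polynomially, that bound is only $\exp(-O(n\log n))$. The change of coordinates in Appendix A.2 is the standard local reduction of a $q$-difference system (Birkhoff, 1913).

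**Position of this paper.** Wang et al. (2026) supply the linear setting and the metrics. To our knowledge, the $\exp(-cn^2)$ rate for distributional policy evaluation, its exact constant and the atomic-cycle criterion are new. The main new technical step is Proposition 12.

## 7 Discussion

### 7.1 What the spectrum and the regularisation determine

By Corollary 8, all smooth reward models with the same $P$ and $\gamma$ have the same spectrum. By Theorem 14, their optimal rates differ with $\beta$. The eigenvalues account for the term $d$ in the constant, and the cost of smoothing accounts for $1/\beta$.

The regularisation parameter affects neither term. It weakens the singular weight at frequency zero, whereas the acceleration comes from norms in which that weight is progressively more singular.

### 7.2 Scope and open questions

We count exact Bellman updates. The bounds do not include the cost of representing distributions, and signed extrapolation may amplify sampling or rounding errors. The lower bounds concern the methods of Definition 1, and do not cover algorithms that rebuild the model or post-process the output nonlinearly.

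We have not determined the exact constant for singular or resonant $P$, or for transitions with different orders of smoothness. The exact geometric rate for atomic cycles with $\rho<1$ is also left open.

## 8 Conclusion

The bound $\gamma^{n/2}$ is optimal uniformly over the full Cramér domain, and its rate is optimal for deterministic processes. For smooth rewards and a fixed bounded initialisation, extrapolation makes the exponent quadratic in $n$. Under the stated nondegeneracy conditions, the best exponent for a typical point-mass initialisation is $n^2/(2(d+1/\beta))$ to leading order, in the Cramér metric and in each of its Hilbert regularisations.

## Appendix A. Proof Details for Section 5

### A.1 Proof of Proposition 12

Write $D=\det M$. For $u\in[0,1]$ and $j\in\mathbb Z$, put $v_j=u+j\pi/(L+1)$.

*Step 1: choice of frequencies.* We claim that for each $n\ge2$ there is $u\in[0,1]$ such that

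$$\big|M(\gamma^{-l}v_j)^{-1}\big|\le n^C\gamma^{-\beta l}\qquad(1\le l\le n,\ |j|\le n^6). \tag{5}$$

The function $D$ is the Fourier transform of a compactly supported measure, and $|D(\omega)|\le C(1+|\omega|)^{-N\beta}$ on $\mathbb R$. Multiply that measure by a smooth cutoff equal to one on its support. This writes $D$ as the convolution of $D|_{\mathbb R}$ with a function that decreases rapidly in horizontal strips. The same upper bound therefore holds for $|\operatorname{Im}\omega|\le3$.

Every closed unit interval contains a point $\omega_*$ with $|D(\omega_*)|\ge c(1+|\omega_*|)^{-N\beta}$. For distant intervals this follows from Assumption 9 and $D(-\omega)=\overline{D(\omega)}$. For the others it follows by compactness, since $D$ is analytic and not identically zero.

Thus $G(\zeta)=D(\omega_*+\zeta)/D(\omega_*)$ satisfies $G(0)=1$ and $|G|\le C$ on $|\zeta|\le3$. By Jensen's formula, $G$ has at most $r$ zeros $a_l$ in $|\zeta|\le2$, where $r\ge1$ does not depend on the interval.

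The quotient $G(\zeta)/\prod_l(\zeta-a_l)$ is bounded by $C$ on $|\zeta|\le3$, by the maximum principle. It has modulus at least $2^{-r}$ at the origin and has no zeros in $|\zeta|\le2$. Harnack's inequality bounds its modulus below by $c$ on $|\zeta|\le1$. Hence, for $0<\sigma\le1$, we have $|G|\ge c\sigma^r$ on $[-1,1]$ outside a set of measure $2r\sigma$.

The adjugate formula now gives

$$|M(\omega)^{-1}|\le\frac{C|M(\omega)|^{N-1}}{|D(\omega)|}\le C\sigma^{-r}(1+|\omega|)^\beta$$

outside a set that has measure at most $2r\sigma$ in each interval $[k,k+1]$, $k\in\mathbb Z$.

As $u$ runs through $[0,1]$, the point $\gamma^{-l}v_j$ runs through an interval of length at least one. It lies in the exceptional set for a proportion at most $6r\sigma$ of the values of $u$. There are at most $3n^7$ pairs $(l,j)$. Taking $\sigma=1/(20rn^7)$ leaves a value of $u$ that is good for all of them, which proves (5).

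*Step 2: isolating a coefficient.* The function $D$ is entire of exponential type, is not identically zero, and tends to zero at both ends of the real axis. It is therefore not of the form $\zeta^ke^{a+b\zeta}$. By Hadamard's factorisation theorem, it has a zero $\zeta_0\ne0$.

Choose a row vector $w\ne0$ with $wM(\zeta_0)=0$. By (1), $w\,\widehat{Tg}(\zeta_0)=0$ for every field $g$ on $J$. Since $\eta^\pi=T\eta^\pi$,

$$w\widehat\Delta(\zeta_0)=\sum_xw_xe^{\mathrm i\zeta_0z_x}.$$

This is a nonconstant analytic function of $z$, so it is nonzero for almost every $z$. Fix such a $z$.

Put $f_k=p_k(T)\Delta$ and $f_{n+1}=0$, so that

$$f_k=c_k\Delta+Tf_{k+1}. \tag{6}$$

Let $R=\max(1,|\zeta_0|)$ and $A_k=\max_{|\zeta|\le R}|\widehat f_k(\zeta)|$. Equation (6) gives $w\widehat f_k(\zeta_0)=c_k\,w\widehat\Delta(\zeta_0)$. Consequently,

$$|c_k|\le CA_k,\qquad[f_k]_0\le2\sum_{j=0}^n|c_j|\le C\sum_{j=0}^nA_j . \tag{7}$$

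*Step 3: sampling.* Fix a cutoff $\chi$ of Gevrey order two that equals one on $J$ and has compact support in $(-L-1,L+1)$. Its transform satisfies $|\widehat\chi(\xi)|\le Ce^{-c|\xi|^{1/2}}$ for $|\operatorname{Im}\xi|\le R$.

Expand $y\mapsto\chi(y)e^{\mathrm i(\zeta-u)y}$ in a Fourier series on $[-L-1,L+1]$. For every field $f$ on $J$, this gives

$$\widehat f(\zeta)=\frac1{2L+2}\sum_{j\in\mathbb Z}\widehat\chi(\zeta-v_j)\widehat f(v_j).$$

Splitting the sum at $|j|=n^6$, we obtain

$$A_k\le C\max_{|j|\le n^6}|\widehat f_k(v_j)|+Ce^{-c_1n^3}[f_k]_0 \tag{8}$$

for some fixed $c_1>0$.

*Step 4: inversion.* Let $E=\|f_0\|_\epsilon$. Applying (2) to $\psi(y)=\chi(y)e^{\mathrm i\omega y}$ gives $|\widehat f_0(\omega)|\le C(1+|\omega|)E$ for real $\omega$.

Let $v$ be one of the sample points in (8). Put $\omega_l=\gamma^{-l}v$, $W_0=I$ and $W_l=M(\omega_1)^{-1}\cdots M(\omega_l)^{-1}$. By (1) and (6),

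$$\widehat f_{k+1}(\gamma\omega)=M(\omega)^{-1}\big(\widehat f_k(\omega)-c_k\widehat\Delta(\omega)\big)$$

wherever $M(\omega)$ is invertible. Iterating this identity yields

$$\widehat f_k(v)=W_k\widehat f_0(\omega_k)-\sum_{j<k}c_jW_{k-j}\widehat\Delta(\omega_{k-j}). \tag{9}$$

Here $|\widehat\Delta|\le2$ on $\mathbb R$, and $|W_l|\le n^{Cl}\gamma^{-\beta l^2/2}$ by (5).

Set $E'=E+e^{-c_1n^3}\sum_{j=0}^nA_j$. Combining (7), (8) and (9), with $B=n^C$ for a large enough $C$, gives

$$A_k\le B^{k+1}\gamma^{-\beta k^2/2}E'+\sum_{j<k}B^{k-j}\gamma^{-\beta(k-j)^2/2}A_j .$$

The normalised quantities $\bar A_k=B^{-k}\gamma^{\beta k^2/2}A_k$ thus satisfy

$$\bar A_k\le BE'+\sum_{j<k}\gamma^{\beta j(k-j)}\bar A_j\le BE'+\sum_{j<k}\bar A_j .$$

By induction, $\bar A_k\le2^kBE'$. Hence $A_k\le n^{Cn}\gamma^{-\beta k^2/2}E'$ for all $k\le n$.

In particular, $\sum_jA_j\le e^{Cn^2}E'$. For large $n$, the definition of $E'$ then gives $E'\le E+E'/2$, so $E'\le2E$. Together with (7), this proves the proposition. ∎

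### A.2 Proof of Proposition 13

*Step 1: decoupling the moments.* Write $M(\omega)=\sum_sM_s\omega^s$, so that $M_0=P$ and $|M_s|\le1$. We seek a formal series $\Lambda(\omega)=\sum_s\Lambda_s\omega^s$ with $\Lambda_0=I$ and

$$\Lambda(\omega)M(\omega)=P\Lambda(\gamma\omega).$$

This amounts to the equations

$$\gamma^sP\Lambda_s-\Lambda_sP=\sum_{j<s}\Lambda_jM_{s-j}\qquad(s\ge1).$$

The linear map $X\mapsto\gamma^sPX-XP$ has eigenvalues $\gamma^s\lambda-\lambda'$, which are nonzero by Assumption 10. As $s\to\infty$, it tends to the invertible map $X\mapsto-XP$. Its inverses are therefore uniformly bounded. So $\Lambda$ exists, and $|\Lambda_s|\le C^s$.

For $s\ge1$, let $\ell_s(f)$ be the coefficient of $\omega^s$ in $\Lambda(\omega)\widehat f(\omega)$. By (1) and Cauchy's estimates,

$$\ell_s(Tf)=\gamma^sP\,\ell_s(f),\qquad|\ell_s(f)|\le C^s\max_{|\zeta|\le1}|\widehat f(\zeta)|.$$

Put $g_s=\ell_s(\Delta)$ and $A=\max_{|\zeta|\le1}|\widehat{q(T)\Delta}(\zeta)|$. Then

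$$|g_s|\le C^s,\qquad|q(\gamma^sP)g_s|\le C^sA. \tag{10}$$

*Step 2: a typical initialisation excites every eigenvalue.* Let $\lambda$ have multiplicity $\kappa$ in the minimal polynomial of $P$. Choose a row vector $w$ with

$$w(P-\lambda)^\kappa=0,\qquad w^*:=w(P-\lambda)^{\kappa-1}\ne0,$$

and a state $x$ with $w^*_x\ne0$.

With the other coordinates of $z$ fixed, $w^*g_s$ is a polynomial of degree $s$ in $z_x$, with leading coefficient $w^*_x\mathrm i^s/s!$. Its modulus is at least $|w^*_x|s^{-4s}$ unless $z_x$ is within $s^{-3}$ of one of its roots. These exceptional values of $z_x$ have measure at most $2s^{-2}$, and the roots themselves form a null set. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $z$ there is $c>0$ such that

$$|w^*g_s|\ge c\,s^{-4s}\qquad(s\ge1). \tag{11}$$

Fix $z$ for which this holds at every eigenvalue.

For $1\le s\le m$, put $q_j=\gamma^{sj}q^{(j)}(\gamma^s\lambda)/j!$. Taylor expansion gives, for $0\le l<\kappa$,

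$$w(P-\lambda)^lq(\gamma^sP)g_s=\sum_{j<\kappa-l}q_j\,w(P-\lambda)^{l+j}g_s .$$

Taken in the order $l=\kappa-1,\dots,0$, these equations form a triangular system for $q_0,\dots,q_{\kappa-1}$. It has size at most $N$ and diagonal entries $w^*g_s$. By (10) and (11),

$$|q_j|\le m^{Cm}A\qquad(0\le j<\kappa). \tag{12}$$

*Step 3: interpolation.* Let $\Pi(\zeta)=\prod_{s=1}^m\prod_{j=1}^d(\zeta-\gamma^s\lambda_j)$. Since $\deg q<dm$, the function $q(\zeta)/(\Pi(\zeta)(1-\zeta))$ is $O(\zeta^{-2})$ at infinity. Its residues sum to zero, so

$$\frac{q(1)}{\Pi(1)}=\sum_{s=1}^m\sum_\lambda\operatorname*{Res}_{\zeta=\gamma^s\lambda}\frac{q(\zeta)}{\Pi(\zeta)(1-\zeta)}, \tag{13}$$

where $\lambda$ runs over the distinct eigenvalues of $P$.

By Assumption 10, there is $c_2\in(0,(1-\gamma)/2]$ such that

$$|\gamma^s\lambda-\gamma^{s'}\lambda'|\ge2c_2\gamma^{\min(s,s')}\qquad\text{whenever }(s,\lambda)\ne(s',\lambda').$$

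The circle $|\zeta-\gamma^s\lambda|=c_2\gamma^s$ therefore encloses exactly one pole. On this circle, $|\zeta-\gamma^{s'}\lambda'|\ge c_2\gamma^{s'}$ for every pair $(s',\lambda')$. Hence

$$|\Pi(\zeta)|\ge c_2^{\,dm}\gamma^{dm(m+1)/2},\qquad|1-\zeta|\ge\frac{1-\gamma}2 .$$

The residue is unchanged if we replace $q$ by its Taylor polynomial of degree $\kappa-1$ at the centre. By (12), that polynomial is bounded by $m^{Cm}A$ on the circle. Each residue is thus at most $m^{Cm}\gamma^{-dm^2/2}A$. There are at most $dm$ residues in (13), and $|\Pi(1)|\le2^{dm}$. The proposition follows. ∎

### A.3 Proof of Theorem 16

*No atomic cycle.* Split $M$ into its atomic and absolutely continuous parts, and put

$$\mathcal M(\omega)=M(\omega)M(\gamma\omega)\cdots M(\gamma^{N-1}\omega).$$

Every path with $N$ edges contains a cycle, so the product of the $N$ atomic parts is zero. By the Riemann–Lebesgue lemma, $\mathcal M(\omega)\to0$ as $|\omega|\to\infty$.

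Fix $m\ge1$, and choose $\Omega$ such that $|\mathcal M(\omega)|\le\gamma^{mN}$ for $|\omega|\ge\Omega$. On $V_m$, consider the finite norm

$$\langle f\rangle=\sup_{\omega\in\mathbb R\setminus\{0\}}\frac{|\widehat f(\omega)|}{\min(|\omega|,\Omega)^m}.$$

We have $\widehat{T^Nf}(\omega)=\mathcal M(\omega)\widehat f(\gamma^N\omega)$. The dilation gains a factor $\gamma^{mN}$ when $|\omega|\le\Omega$, and the multiplier gains it when $|\omega|\ge\Omega$. Thus $\langle T^Nf\rangle\le\gamma^{mN}\langle f\rangle$.

Apply this to $f=Q_{m-1}\cdots Q_1(\eta-\eta^\pi)$, which lies in $V_m$ by Lemma 5. Item 3 of Lemma 4 gives

$$\|T^{jN}f\|\le\sqrt L\,\Omega^m\gamma^{mNj}\langle f\rangle .$$

Hence $\limsup_nE_n(\eta)^{1/n}\le\gamma^m$. Since $m$ is arbitrary and $E_n^\epsilon\le E_n$, item 1 follows.

*An atomic cycle.* Fix $z$ and a state $x$ on the cycle. For $\tau\in[0,1]$, put

$$\mu_k^\tau=(T^k\delta_{z+\tau\mathbf 1})_x,\qquad\mu_\infty^\tau=\eta^\pi_x,\qquad\gamma^\infty=0 .$$

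Then $\mu_k^\tau$ is the translate of $\mu_k^0$ by $\gamma^k\tau$. Following the cycle for $k$ steps shows that $\mu_k^\tau$ has an atom of mass at least $a\rho^k$ at some point $u_k+\gamma^k\tau$. Here $a>0$ does not depend on $k$.

Let $I_k^\tau$ be the interval of radius $h=(\gamma\rho)^nn^{-5}$ about this atom. For $0\le k\le n$ and $j\in\{0,\dots,n,\infty\}\setminus\{k\}$, Fubini's theorem gives

$$\int_0^1\mu_j^\tau(I_k^\tau)\,\mathrm d\tau\le\frac{2h}{|\gamma^j-\gamma^k|}\le2H\rho^nn^{-5}.$$

Let $S_n(\tau)$ be the sum of $\mu_j^\tau(I_k^\tau)$ over these $(n+1)^2$ pairs. By Markov's inequality, the set where $S_n>a\rho^n/(2(n+1))$ has measure $O(n^{-2})$. By the Borel–Cantelli lemma, almost every $\tau$ lies outside these sets for all large $n$. Fix such $\tau$ and $n$.

Let $\sum_{j=0}^nc_j=1$, and choose $k$ with $|c_k|$ maximal, so that $(n+1)|c_k|\ge1$. Let $\psi$ be the tent function of height one on $I_k^\tau$. Then

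$$\Big|\int\psi\,\mathrm d\Big(\sum_{j=0}^nc_j\mu_j^\tau-\eta^\pi_x\Big)\Big|\ge|c_k|\big(a\rho^n-(n+1)S_n(\tau)\big)\ge\frac{a\rho^n}{2(n+1)} .$$

Since $\|\psi'\|_{L^2}^2+\epsilon\|\psi\|_{L^2}^2\le C/h$, inequality (2) yields

$$E_n^\epsilon(\delta_{z+\tau\mathbf 1})\ge c\,n^{-7/2}(\gamma\rho^3)^{n/2}.$$

The function $z\mapsto E_n^\epsilon(\delta_z)$ is an infimum of continuous functions, so it is measurable. The set where item 2 fails meets every line parallel to $\mathbf 1$ in a null set, and is therefore null. ∎
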